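\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\scap}[2]{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator{\sign}{sign}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\title{Active Labeling: Minimax Optimality by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One binary question per sample is enough to learn a conditional median at the rate of full supervision.
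This was shown by Cabannes, Bach, Perchet and Rudi, whose proof of optimality takes eleven lemmas.
We prove their result from first principles in about a page.
The lower bound comes from biasing a coin against the majority of the learner's answers, and applying the Cauchy--Schwarz inequality once.
It needs no packing, testing lemma or information inequality, and it holds for every bounded feature map.
Along the way, the dependency on the output dimension $m$ improves from $m^{3/2}$ to $m^{1/2}$, which we show to be optimal.
\end{abstract}

\section{Introduction}

Labels are expensive, and it is often easier to answer a yes-or-no question about a label than to provide it in full.
One would like to know how much accuracy is lost by doing so.
For median regression, \citet{CBPR} gave an answer: stochastic gradient descent (SGD), fed with one half-space query per sample, reaches an excess of risk of order $T^{-1/2}$ after $T$ queries, and no method has a better worst-case rate, even with $T$ complete labels.
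This pair of statements, their Theorems 1 and 2, is their main result.

In this paper, we give a short and self-contained proof of both statements.
Nearly all of the original work lies in the lower bound, and this is where our main simplification takes place.
Among the $2^T$ sequences of labels $\pm v$, a learner leans away from one of the two values at least half of the time.
It suffices to make this value the median, and to check that any half of the sequences keeps a constant probability under a slightly biased coin.

Our contributions are as follows.
\begin{enumerate}
  \item First, we prove the lower bound with the triangle inequality, the pigeonhole principle and the Cauchy--Schwarz inequality. The proof covers any feature map, and raises the constant of \citet{CBPR} from $2^{-11}$ to $3/32$.
  \item Then, we prove the upper bound without computing any integral on the sphere. What remains is the classical telescoping argument, for which we claim no novelty.
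  \item Finally, as a complement, we show that the resulting dependency on the output dimension cannot be improved by any strategy based on binary questions.
\end{enumerate}
Section~\ref{sec:median} sets up the problem, Section~\ref{sec:stat} states the two theorems, and Section~\ref{sec:discussion} discusses them.
Appendix~\ref{app:proofs} contains their complete proofs.

\paragraph{Related work.}
Rates in $T^{-1/2}$ for non-smooth stochastic convex optimization go back to \citet{NY}.
Our upper bound, like that of \citet{CBPR}, follows the distance from the iterates to the solution, as is usual for gradient methods \citep[\emph{e.g.},][]{Zinkevich}.

In terms of lower bounds, two short arguments are known.
The first hides the solution in the bias of a coin and applies Le Cam's two-point method \citep[\emph{e.g.},][Lemma 4]{ABRW}.
The work closest to ours is \citet[Lemma 3]{CLD}, who do so with the absolute loss on the real line; see also \citet{CH}.
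We borrow this hard distribution, and simplify its analysis.
The second hides random signs on $2T$ orthogonal inputs, half of which are never seen \citep[Section 3]{SST}.
It is about as short as our proof, and it applies to the particular feature map built in the appendix of \citet{CBPR}.
However, it needs a dimension that grows with $T$, so it does not give the theorem for an arbitrary feature map.

In terms of technique, bounding a change of measure by the Cauchy--Schwarz inequality is an old device, which underlies the variance bounds of \citet{Hammersley} and \citet{CR}.
Our observation is that, after a majority vote, this single step replaces the whole testing argument.
Finally, our complement counts the possible sequences of answers, as \citet{KMT} do for learning with binary queries.
A similar square-root cost in the dimension is known for optimization with quantized gradients \citep{ACMT}.

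\section{Median regression}
\label{sec:median}

In this section, we recall the setting and the algorithm of \citet{CBPR}.

Let $\rho$ be a distribution on $\X\times\R^m$ with $\E\norm{Y}<\infty$, the norm being Euclidean.
Median regression looks for
\[
  f^*\in\operatorname*{arg\,min}_{f:\X\to\R^m}\risk(f),
  \qquad \risk(f)=\risk(f;\rho):=\E_{(X,Y)\sim\rho}\norm{f(X)-Y}.
\]
The samples $(X_i,Y_i)$ are independent with law $\rho$.
In the ``active labeling'' problem, the learner sees the inputs, and learns about the labels through $T$ adaptive questions of the form ``does $Y_{i_t}$ belong to $S_t$?''.
In the streaming variant, $i_t=t$.

Let $\phi:\X\to\mathcal H$ be a bounded measurable map into a separable Hilbert space.
We use the linear model $f_\theta(x)=\theta\phi(x)$, where $\theta\in\R^m\otimes\mathcal H$ is measured in Hilbert--Schmidt norm.
In particular, $\norm{u\otimes h}=\norm{u}\norm{h}$ and $\scap{u\otimes h}{\theta}=\scap{u}{\theta h}$.

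\begin{algo}[SGD with half-space queries]
\label{alg:sgd}
Given a step size $\gamma$, start from $\theta_0=0$. For $t=1,\dots,T$:
\begin{enumerate}
  \item draw $U_t$ uniformly on the unit sphere $\mathbb S^{m-1}$, independently of the data and of the past;
  \item ask for $\epsilon_t=\sign\scap{U_t}{Y_t-f_{\theta_{t-1}}(X_t)}$;
  \item set $\theta_t=\theta_{t-1}+\gamma\,\epsilon_t\,U_t\otimes\phi(X_t)$.
\end{enumerate}
Return $\hat\theta=T^{-1}\sum_{t=0}^{T-1}\theta_t$.
\end{algo}

The initialization at zero is the one used in the original proof.
We take $\sign(0)=1$ so that answers are binary, although the analysis works with any value in $[-1,1]$.
Following the original notation, we set
\[
  c_2:=\E\abs{\scap{U}{e_1}},\qquad U\text{ uniform on }\mathbb S^{m-1},
\]
where $(e_j)$ is the canonical basis of $\R^m$.

\section{Statistical analysis}
\label{sec:stat}

In this section, we state the two halves of the main result, for any integers $m,T\geq1$ and any $M,\kappa>0$.
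Both concern well-specified models.

\begin{assumption}
\label{ass:source}
The risk is minimized, among all measurable functions, by $f^*=f_{\theta^*}$ for some $\theta^*\in\R^m\otimes\mathcal H$.
\end{assumption}

We denote by $\mathcal M_M$ the set of distributions for which Assumption~\ref{ass:source} holds with $\norm{\theta^*}\leq M$.
The first theorem is proven in Appendix~\ref{app:upper}.

\begin{theorem}[Convergence rates]
\label{thm:upper}
Let $\rho\in\mathcal M_M$ satisfy $\E\norm{\phi(X)}^2\leq\kappa^2$.
With $\gamma=M/(\kappa\sqrt T)$, the output of Algorithm~\ref{alg:sgd} satisfies
\[
  \E\big[\risk(f_{\hat\theta})\big]-\risk(f^*)\leq\frac{\kappa M}{c_2\sqrt T},
  \qquad\text{and}\qquad
  \frac1{c_2}\leq\min\Big\{m,\sqrt{\pi m/2}\Big\}.
\]
\end{theorem}

This implies the two bounds $2\kappa M/(c_2\sqrt T)$ and $\kappa Mm^{3/2}T^{-1/2}$ of \citet[Theorem 1]{CBPR}.
The closed form that they give for the expectation $c_2$ needs a correction, which Appendix~\ref{app:constant} provides; our proofs do not use it.

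The second theorem, proven in Appendix~\ref{app:lower}, shows that complete labels do not lead to a better rate in $T$.

\begin{theorem}[Minimax optimality]
\label{thm:lower}
Let $\phi$ be any feature map with $\sup_x\norm{\phi(x)}=\kappa$.
For any algorithm $\mathcal A$, possibly randomized, that maps a dataset $D=(X_t,Y_t)_{t\leq T}$ to a parameter,
\[
  \sup_{\rho\in\mathcal M_M}\Big(\E_{D\sim\rho^{\otimes T}}\big[\risk(f_{\mathcal A(D)};\rho)\big]-\min_f\risk(f;\rho)\Big)
  \geq\frac{3}{32}\,\frac{\kappa M}{\sqrt T}.
\]
\end{theorem}

This is Theorem 2 of \citet{CBPR}, with universal constant $c_3=3/32$.
Their hypothesis that $\phi$ is bounded by $\kappa$ has to refer to a tight bound, as the case $\phi=0$ shows.
Their proof exhibits one feature map for which the conclusion holds, namely $\phi(i)=\kappa h_i$ on $\X=\N$ with $(h_i)$ orthonormal.
Theorem~\ref{thm:lower} covers this map and all the others.

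\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with earlier proofs}

In this section, we list the steps that our proof of Theorem~\ref{thm:lower} avoids.

The original proof adds Gaussian noise to the labels, and expands a Laguerre function to compare the excess of risk with a squared distance.
It then diagonalizes the kernel operator, packs an ellipsoid with the Gilbert--Varshamov bound, applies Fano's method, and tunes the noise level against the decay of the eigenvalues.
None of this is needed here.

The two-point method is already much lighter.
In its usual form, it separates the near-minimizers of two risks, turns the learner into a test, bounds the error of the test through total variation, bounds total variation by a divergence, tensorizes this divergence, and estimates it for one toss.
In our proof, the vote selects the hard distribution at the outset.
There is then a single risk to bound, and a single event whose probability is needed.
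The only computation over the $T$ samples is the expansion of a $T$-th power.

The longer arguments do give something in return.
The constant $1/(4\sqrt6)$ of \citet{CLD} on the real line is slightly larger than $3/32$.
The intermediate lemmas of \citet{CBPR} also address rates under Gaussian noise and a prescribed eigenvalue decay, which are not part of their theorem and which we do not pursue.

\subsection{Dependency on the output dimension}

In this section, we explain the factor $\sqrt m$ that separates Theorems~\ref{thm:upper} and~\ref{thm:lower}.
The next proposition, proven in Appendix~\ref{app:dimension}, shows that it is the worst-case price of binary questions.

\begin{proposition}[Price of binary questions]
\label{prop:dimension}
Let $\X=\N$ and $\phi(i)=\kappa h_i$, with $(h_i)$ orthonormal.
Consider any strategy, possibly randomized, that sees any number of inputs, asks $T$ adaptive binary questions about their labels, and outputs a function $\hat f$.
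There exists $\rho\in\mathcal M_M$ such that
\[
  \E\big[\risk(\hat f)\big]-\risk(f^*)\geq\frac{\kappa M}{13}\min\Big\{1,\sqrt{m/T}\Big\}.
\]
\end{proposition}

Up to a universal constant, this is matched by Algorithm~\ref{alg:sgd} when $T\geq m$.
When $T<m$, it is matched by the zero function, whose excess of risk is at most $\E\norm{f^*(X)}\leq\kappa M$.
Hence, for this feature map, neither resampling nor queries richer than half-spaces improve the minimax rate.

\section{Conclusion}

We have proven the minimax optimality of streaming active labeling for median regression by expanding a square for the upper bound, and by counting datasets for the lower bound.
Proposition~\ref{prop:dimension} adds optimality in the output dimension for one infinite-dimensional feature map.
We have not determined the price of binary questions for each given feature map, which would be a natural follow-up.

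\appendix

\section{Proofs of the statistical analysis}
\label{app:proofs}

\subsection{Upper bound}
\label{app:upper}

We begin with Theorem~\ref{thm:upper}.
Write $g_t=\epsilon_tU_t\otimes\phi(X_t)$, so that $\theta_t=\theta_{t-1}+\gamma g_t$ and $\norm{g_t}\leq\norm{\phi(X_t)}$.
Expanding the square one step at a time gives
\begin{equation}
\label{eq:square}
  0\leq\norm{\theta^*-\theta_T}^2
  =\norm{\theta^*}^2-2\gamma\sum_{t=1}^T\scap{g_t}{\theta^*-\theta_{t-1}}+\gamma^2\sum_{t=1}^T\norm{g_t}^2.
\end{equation}
By definition of $\epsilon_t$,
\begin{align*}
  \scap{g_t}{\theta^*-\theta_{t-1}}
  &=\epsilon_t\scap{U_t}{Y_t-f_{\theta_{t-1}}(X_t)}-\epsilon_t\scap{U_t}{Y_t-f^*(X_t)}\\
  &\geq\abs{\scap{U_t}{Y_t-f_{\theta_{t-1}}(X_t)}}-\abs{\scap{U_t}{Y_t-f^*(X_t)}}.
\end{align*}
Rotation invariance gives $\E\abs{\scap{U}{w}}=c_2\norm w$ for all $w\in\R^m$.
Since $U_t$, $(X_t,Y_t)$ and $\theta_{t-1}$ are independent, the last line has expectation $c_2(\E[\risk(f_{\theta_{t-1}})]-\risk(f^*))$.
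All terms are integrable, as $\phi$ and the iterates are bounded.
Using the convexity of $\theta\mapsto\risk(f_\theta)$, and then the expectation of \eqref{eq:square}, we get
\[
  \E[\risk(f_{\hat\theta})]-\risk(f^*)
  \leq\frac1T\sum_{t=1}^T\big(\E[\risk(f_{\theta_{t-1}})]-\risk(f^*)\big)
  \leq\frac{M^2+\gamma^2\kappa^2T}{2\gamma c_2T}
  =\frac{\kappa M}{c_2\sqrt T}.
\]
Since $\abs{\scap{U}{e_1}}\leq1$, we have $c_2\geq\E[\scap{U}{e_1}^2]=1/m$, which is enough for the original statement.
For the sharper bound, a standard Gaussian vector $G\in\R^m$ has a uniform direction independent of its norm, hence
\begin{equation}
\label{eq:gauss}
  \sqrt{2/\pi}=\E\abs{\scap{G}{e_1}}=c_2\,\E\norm G\leq c_2\sqrt m .
\end{equation}
This proves Theorem~\ref{thm:upper}. \qed

\subsection{Lower bound}
\label{app:lower}

We turn to Theorem~\ref{thm:lower}, first for a deterministic algorithm.
Fix $x\in\X$ with $\phi(x)\neq0$, and $v\in\R^m$ with $\norm v=M\norm{\phi(x)}$.

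\paragraph{The vote.}
Let $\Omega$ be the set of the $2^T$ datasets whose samples all belong to $\{(x,v),(x,-v)\}$, and let $z_D=f_{\mathcal A(D)}(x)$.
Up to replacing $v$ by $-v$, which leaves $\Omega$ unchanged, the set
\[
  B=\{D\in\Omega:\scap{z_D}{v}\leq0\}
\]
has at least $2^{T-1}$ elements.
For $D\in B$, we have $\norm{z_D-v}\geq\norm v$.

\paragraph{The coin.}
Let $\delta=1/(2\sqrt T)$, and let $\rho$ give mass $(1\pm\delta)/2$ to $(x,\pm v)$.
For any function $f$, with $z=f(x)$, the triangle inequality gives
\[
  \risk(f)=\delta\norm{z-v}+\frac{1-\delta}{2}\big(\norm{z-v}+\norm{z+v}\big)
  \geq\delta\norm{z-v}+(1-\delta)\norm v,
\]
with equality at $z=v$.
The risk is thus minimized by $f_{\theta^*}$ for $\theta^*=v\otimes\phi(x)/\norm{\phi(x)}^2$, which has norm $M$.
Hence $\rho\in\mathcal M_M$, and the excess of risk of $\mathcal A$, which is always non-negative, is at least $\delta\norm v$ when $D\in B$.

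\paragraph{The count.}
Let $p=\rho^{\otimes T}$.
By the Cauchy--Schwarz inequality,
\[
  4^{T-1}\leq\abs B^2
  \leq\Big(\sum_{D\in B}p(D)\Big)\Big(\sum_{D\in\Omega}\frac1{p(D)}\Big)
  =p(B)\Big(\frac2{1+\delta}+\frac2{1-\delta}\Big)^T
  =\frac{4^T\,p(B)}{(1-\delta^2)^T}.
\]
Therefore $p(B)\geq(1-\delta^2)^T/4\geq(1-T\delta^2)/4=3/16$, and the expected excess of risk is at least
\[
  \frac3{16}\,\delta\norm v=\frac3{32}\,\frac{M\norm{\phi(x)}}{\sqrt T}.
\]
Taking the supremum over $x$ gives the result.

For a randomized algorithm, replace the indicator of $B$ by the probability $b(D)$ that $\scap{z_D}{v}\leq0$ given $D$.
The vote gives $\sum b\geq2^{T-1}$, and the count is unchanged, since $b^2\leq b$ implies $(\sum b)^2\leq(\sum bp)(\sum1/p)$. \qed

\section{Value of the constant}
\label{app:constant}

This section only serves to compare Theorem~\ref{thm:upper} with the printed statement of \citet{CBPR}.
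They define $c_2$ as we do, and evaluate it as $\tilde c_2=\sqrt\pi\,\Gamma(\frac{m-1}2)/(m\,\Gamma(\frac m2))$.
This cannot be right, since $c_2\leq1$, whereas $\tilde c_2$ is infinite for $m=1$ and equals $\pi/2$ for $m=2$.
Inserting the mean of the chi distribution, $\E\norm G=\sqrt2\,\Gamma(\frac{m+1}2)/\Gamma(\frac m2)$, in \eqref{eq:gauss} gives the correct value
\[
  c_2=\frac{\Gamma(\frac m2)}{\sqrt\pi\,\Gamma(\frac{m+1}2)}.
\]
With this value, both of their bounds on the excess of risk hold for every $m$ by Theorem~\ref{thm:upper}, although the comparison $2/c_2\leq m^{3/2}$ between them fails for $m\leq2$.
For $m\geq3$, Theorem~\ref{thm:upper} implies their first bound even with $\tilde c_2$ in place of $c_2$.
Indeed, $c_2\tilde c_2=2/(m(m-1))$ and $c_2^2\geq2/(\pi m)$, so that
\[
  \frac2{\tilde c_2}=m(m-1)c_2\geq\frac{2(m-1)}{\pi c_2}\geq\frac1{c_2}.
\]

\section{Lower bound for binary questions}
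\label{app:dimension}

In this section, we establish Proposition~\ref{prop:dimension}, which is not used in the two theorems.

Let $N=\lceil5T/m\rceil$ and $d=Nm\geq5T$.
Draw $\sigma$ uniformly in $\{-1,1\}^{N\times m}$, and set $\theta_\sigma=Md^{-1/2}\sum_{i,j}\sigma_{ij}\,e_j\otimes h_i$.
Under $\rho_\sigma$, let $X$ be uniform on $\{1,\dots,N\}$ and $Y=\theta_\sigma\phi(X)$.
Then $\rho_\sigma\in\mathcal M_M$, and its minimal risk is zero.

For a function $f$, let $H(f,\sigma)$ be the number of pairs $(i,j)$ such that $\sigma_{ij}\scap{f(i)}{e_j}\leq0$.
Each such pair is an error of at least $\kappa M/\sqrt d$ on one coordinate of one label.
Since $\norm w\geq\norm w_1/\sqrt m$ on $\R^m$,
\begin{equation}
\label{eq:hamming}
  \risk(f;\rho_\sigma)\geq\frac{H(f,\sigma)}{N\sqrt m}\cdot\frac{\kappa M}{\sqrt d}
  =\frac{\kappa M}{\sqrt N}\cdot\frac{H(f,\sigma)}{d}.
\end{equation}
For a fixed $f$, the variable $H(f,\sigma)$ counts $d$ independent events, each of probability at least $1/2$.
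Hence $\E_\sigma[2^{-H(f,\sigma)}]\leq(3/4)^d\leq2^{-2d/5}$, where we used $(3/4)^5\leq1/4$.

Now condition on the inputs and on the internal randomness of the strategy, which are independent of $\sigma$.
The output $\hat f$ is then determined by the $T$ answers, so it lies in a set $\mathcal F$ of at most $2^T$ functions that does not depend on $\sigma$.
By Jensen's inequality,
\[
  2^{-\E_\sigma[H(\hat f,\sigma)]}
  \leq\E_\sigma\big[2^{-H(\hat f,\sigma)}\big]
  \leq\sum_{f\in\mathcal F}\E_\sigma\big[2^{-H(f,\sigma)}\big]
  \leq2^{T-2d/5}\leq2^{-d/5}.
\]
Thus $\E_\sigma[H(\hat f,\sigma)]\geq d/5$.
After removing the conditioning, \eqref{eq:hamming} shows that the expected risk is at least $\kappa M/(5\sqrt N)$ on average over $\sigma$, hence for some $\sigma$.
We conclude with $N\leq6\max\{1,T/m\}$ and $5\sqrt6<13$. \qed

\end{document}
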